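# Competing with the best pruning of a decision tree while consulting only a few nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold and Schapire gave an on-line algorithm whose loss is bounded by a linear function of the loss and the size of any pruning of a given decision tree. On each trial it evaluates the prediction rule at every node on the path of the instance. We determine how many of these evaluations are needed.

We consider randomized algorithms that consult $Q$ nodes per trial, and their expected loss on arbitrary fixed sequences with losses in $[0,1]$. On the complete binary tree of depth $D$, and for any fixed multiplier greater than one on the loss of the pruning, the best coefficient of its size is $\Theta(1+(\ln D)/Q)$. So $\Theta(\ln D)$ consultations are necessary and sufficient for a guarantee of the original form. For $Q\ge2$ and $4\le D\le k\le 2^{D/2}$, the minimax regret over $T$ trials against prunings of size at most $k$ is $\Theta(\min\{T,\sqrt{kT(1+(\ln D)/Q)}\})$. For $Q=1$, which is bandit feedback, our regret bound is larger by the square root of a logarithm.

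The upper bounds hold for every tree, finite or infinite, and the algorithms are efficient.

## 1. Introduction

A decision tree with a prediction rule, or "mini-expert," at each node offers one predictor for every pruning. Building on Buntine [8] and on Willems, Shtarkov and Tjalkens [18], Helmbold and Schapire [12] showed how to compete with all of these predictors at once. The loss of their algorithm satisfies

$$L_A\le aL_{\mathcal P}+b|\mathcal P| \tag{1}$$

for every pruning $\mathcal P$. Here $L_{\mathcal P}$ and $|\mathcal P|$ are the loss and size of the pruning, and $a$ and $b$ do not depend on the tree.

Their algorithm uses every mini-expert on the path of every instance. If the mini-experts are large models, evaluating them is the dominant cost. If they recommend actions, the loss of a recommendation that was not followed may never be seen at all.

We show that almost all of this information is unnecessary. Suppose the learner may consult $Q$ nodes per trial. For any $a>1$, we obtain (1) in expectation with

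$$b=O_a\!\left(1+\frac{\ln D}{Q}\right),$$

where $D\ge2$ bounds the depth of the pruning and need not be known (Theorem 1). Against prunings of size at most $k$ and depth at most $D$, we obtain expected regret $O(\sqrt{kT(1+(\ln D)/Q)})$ when $Q\ge2$, and $O(\sqrt{kT\ln D\,\ln(2+T/k)})$ when $Q=1$ (Theorem 2).

The logarithm of the depth cannot be removed. On the complete binary tree of depth $D$, our value of $b$ is optimal for every $Q$, up to a factor depending only on $a$ (Theorem 3). On the same tree, our regret for $Q\ge2$ is optimal up to an absolute constant when $4\le D\le k\le2^{D/2}$ (Theorem 4).

Later algorithms for prunings have used specialists [11], perturbed leaders [14] and parameter-free weights [15], [16]. All of them use the losses along the whole path. Under bandit feedback, one can apply the algorithm Exp4 of Auer et al. [4], with depths as actions and prunings as policies. This gives regret $O(\sqrt{kDT})$, which is the best earlier bound we know of that is independent of the size of the given tree. Bandit algorithms for game trees [6], [9] have regret that grows polynomially with the size of the whole tree.

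Prediction with $Q$ out of $N$ unstructured experts was studied by Seldin et al. [17] and Amin et al. [2]. There the regret is $\sqrt{NT/Q}$ up to logarithmic factors. For prunings, the dependence on the number of available mini-experts turns out to be exponentially smaller.

Our algorithm draws on several known ideas. Its recursion is the dual form of a dilated regularizer [13]. The function used at each node combines exponential weights with polynomially decaying ones [3], [10], as in hybrid regularization [7]. Discarding small probabilities comes from Allenberg et al. [1], and square-root sampling for a separate query from Avner, Mannor and Shamir [5]. The lower bounds use the change of measure of [4]. The new ingredients are a variance bound along a path that does not grow with its length (Lemma 3), and an adversary that makes the learner search the same nodes at $\ln D$ different scales (Section 5).

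## 2. Preliminaries

A *template tree* $\mathcal T$ is a rooted tree, possibly infinite, in which every node has finitely many children. The root is $\lambda$, and $|u|$ is the depth of node $u$. An *instance* is a finite path from the root to a leaf.

A *pruning* $\mathcal P$ is a finite subtree that contains the root and, for each of its nodes, either all or none of that node's children. As in [12], its *size* $|\mathcal P|$ counts those of its nodes that are not leaves of $\mathcal T$. Its depth is $d(\mathcal P)$.

On trial $t=1,\dots,T$ there is an instance $x^t$, and each node $u$ on it has a loss $\ell^t(u)\in[0,1]$. The instances and losses are arbitrary but fixed in advance. A pruning suffers the loss of its unique leaf on $x^t$, and $L_{\mathcal P}$ is its total loss.

The learner sees $x^t$, *consults* at most $Q$ nodes on it, and *follows* one of the consulted nodes. It then suffers the loss of the node it followed and observes the losses of the consulted nodes only. Its total loss is $L_A$. Its *regret* against a class of prunings is $\mathbb E L_A-\min_{\mathcal P}L_{\mathcal P}$.

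The model of [12] has $\ell^t(u)=|\mathrm{pred}^t(u)-y^t|$, where $\mathrm{pred}^t(u)$ is the prediction at $u$ and $y^t\in\{0,1\}$ is the outcome. We prove our lower bounds in this special case, and for a stronger learner. It may inspect $Q$ predictions adaptively, output any number in $[0,1]$, and observe the outcome.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

## 3. A master algorithm with slowly decaying weights

The algorithm of [12] can be viewed as a random walk down the path of the instance. The probability of stopping at a node decays exponentially in that node's disadvantage relative to its subtree. When losses must be estimated by sampling, such weights react too sharply at nodes that are rarely chosen. We slow the decay over an intermediate range.

Fix an integer $M\ge1$ and a number $\gamma\in(0,1]$. For each node let

$$\varphi_u=\frac{\gamma}{(|u|+1)(|u|+2)}.$$

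These numbers sum to at most $\gamma$ along any path. Define $g_u:\mathbb R\to(0,\infty)$ by

$$g_u(0)=1,\qquad g_u'=r_ug_u,\qquad r_u=\min\bigl\{1,\;M\max\{1/g_u,\varphi_u\}\bigr\},$$

and put

$$\theta_u(s)=\frac1{1+g_u(s)},\qquad f_u(s)=\int_0^s\theta_u .$$

If $M\varphi_u\ge1$, then $g_u(s)=e^s$. Otherwise $g_u$ equals $e^s$ until it reaches $M$, grows linearly with slope $M$ until it reaches $1/\varphi_u$, and then grows exponentially at rate $M\varphi_u$. All of these functions therefore have closed forms.

**LEMMA 1** *Fix a node and omit its subscript. For every $s$, with $\theta=\theta(s)$ and $r=r(s)$:*

1. *$f(s)\le s+\ln2$ and $f(s)\le\ln2+\frac2M\ln\frac2\varphi$;*
2. *$r\le2M(\theta+\varphi)$;*
3. *if $\alpha\ge0$ and $0\le\delta\le1$, then*
$$\theta\cdot(\alpha-\delta)-\bigl(f(s+\alpha-\delta)-f(s)\bigr)\le\tfrac12\theta r\alpha^2+4\theta(1-\theta)\delta^2 .$$

**Proof:** Since $g(s)=e^s$ for $s\le0$, we have $f(s)-s\le\int_{-\infty}^0(1-\theta)=\ln2$. Next, $-\theta'=\theta(1-\theta)r$ and $1/r\le1+\min\{1/\theta,1/\varphi\}/M$. Changing variables gives

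$$f(\infty)=\int_0^{1/2}\frac{d\theta}{(1-\theta)r}\le\ln2+\frac2M\left(1+\ln\frac1{2\varphi}\right),$$

which proves part 1.

Part 2 follows from $r\le1$ when $\theta\ge1/2$, and from $1/g\le2\theta$ otherwise.

For part 3, apply Taylor's theorem with $-f''=\theta(1-\theta)r$. If $\alpha\ge\delta$, the step is to the right and has length at most $\alpha$. Both $\theta$ and $r$ are nonincreasing, so $-f''\le\theta(s)r(s)$ along the step.

If $\alpha<\delta$, the step has length at most $\delta\le1$. Along it $\ln g$ changes by at most 1, so $\theta(1-\theta)=g/(1+g)^2$ changes by a factor of at most $e$. Since $r\le1$, the claim follows. □

Each node has a *score* $S(u)$, initially zero, which accumulates scaled estimates of its loss. It also has a *value* $F(u)$. At a leaf of $\mathcal T$ we set $F(u)=S(u)$. At an internal node,

$$F(u)=G(u)+f_u\bigl(S(u)-G(u)\bigr),\qquad G(u)=\sum_{v\text{ child of }u}F(v). \tag{2}$$

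We take $F=0$ on any subtree whose scores are all zero, so only visited nodes need to be stored. If $r_u$ were identically 1, equation (2) would read $e^{-F(u)}=\frac12e^{-S(u)}+\frac12\prod_ve^{-F(v)}$, which is the recursion of [12].

**LEMMA 2** *For every pruning $\mathcal P$,*

$$F(\lambda)\le\sum_{u\in\mathrm{leaves}(\mathcal P)}S(u)+K(\mathcal P),\qquad\text{where}\quad K(\mathcal P)=|\mathcal P|\left(\ln2+\frac2M\ln\frac{2(d(\mathcal P)+2)^2}{\gamma}\right).$$

**Proof:** Use part 1 of Lemma 1. At a leaf of $\mathcal P$ that is internal in $\mathcal T$, it gives $F(u)\le S(u)+\ln2$. At an internal node of $\mathcal P$, it gives $F(u)\le G(u)+\ln2+\frac2M\ln(2/\varphi_u)$. Combine these inequalities from the leaves upward. □

The master algorithm is shown in Figure 1. The numbers $p_i$ sum to one and give the stopping distribution of the walk, while $z_i$ is the probability of reaching $u_i$. The choices of $I$, $q$ and the node to follow are made in Section 4.

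> **Parameters:** $M\ge1$, $\gamma\in(0,1]$, $\eta>0$.
>
> **On each trial,** given the path $u_0=\lambda,u_1,\dots,u_n$:
>
> 1. Let $\theta_i=\theta_{u_i}(S(u_i)-G(u_i))$ for $i<n$, and let $\theta_n=1$. Put $z_i=\prod_{j<i}(1-\theta_j)$ and $p_i=z_i\theta_i$.
> 2. Choose a set $I\subseteq\{0,\dots,n\}$ and a distribution $q$ on $I$ with $q_i\ge\eta\theta_i$ for all $i\in I$.
> 3. Draw $M$ indices independently from $q$. For each draw $i$, consult $u_i$ and add $\eta\,\ell(u_i)/(Mq_i)$ to $S(u_i)$.
> 4. Recompute $F$ and $G$ along the path by (2).
>
> *Figure 1.* The master algorithm.

We write $\ell_i$, $\varphi_i$ and $r_i$ for the quantities belonging to $u_i$ on the current trial, before the update.

**LEMMA 3** *Given the past, the expected increase of $F(\lambda)$ on a trial is at least*

$$\eta\sum_{i\in I}p_i\ell_i-\eta^2\sum_{i\in I}p_i\ell_i^2\left(17+5\,\frac{\theta_i+\varphi_i}{q_i}\right).$$

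**Proof:** Set $\ell_i=0$ for $i\notin I$, and omit such indices from sums that involve $q_i$. Let $\alpha_i$ and $\delta_i$ be the increases of $S(u_i)$ and $F(u_i)$. Then $\delta_n=\alpha_n$, and for $i<n$,

$$\delta_i=\theta_i\alpha_i+(1-\theta_i)\delta_{i+1}-R_i,$$

where $R_i$ is the left side of part 3 of Lemma 1 with $\alpha=\alpha_i$ and $\delta=\delta_{i+1}$.

Since $f$ is concave, $R_i\ge0$. Since (2) is nondecreasing in both $S$ and $G$, we also have $\delta_i\ge0$. Hence

$$0\le\delta_i\le A_i:=\frac1{z_i}\sum_{j\ge i}p_j\alpha_j .$$

A draw of $j\ge i$ contributes at most $\eta\theta_j/(Mq_j)\le1/M$ to $A_i$, so $A_i\le1$. Part 3 of Lemma 1 therefore applies, and unrolling the recursion gives

$$\delta_0\ge\sum_ip_i\alpha_i-\frac12\sum_{i<n}p_ir_i\alpha_i^2-4\sum_{i<n}\theta_iz_{i+1}A_{i+1}^2. \tag{3}$$

The first sum has expectation $\eta\sum_ip_i\ell_i$.

For the second, $\mathbb E\alpha_i^2\le\eta^2\ell_i^2(1+1/(Mq_i))$. Using $r_i\le1$ and part 2 of Lemma 1,

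$$\frac12\,\mathbb E\sum_{i<n}p_ir_i\alpha_i^2\le\eta^2\sum_ip_i\ell_i^2\left(\frac12+\frac{\theta_i+\varphi_i}{q_i}\right). \tag{4}$$

For the third, let $V_i=z_i^{-1}\sum_{j\ge i}p_j\ell_j$. Independence of the draws gives

$$\mathbb EA_i^2\le\eta^2V_i^2+\frac{\eta^2}{z_i^2}\sum_{j\ge i}\frac{p_j^2\ell_j^2}{q_j}.$$

We bound the contributions of these two terms separately. Because $\theta_i/z_{i+1}=1/z_{i+1}-1/z_i$, we have

$$\sum_{i<n}\frac{\theta_i}{z_{i+1}}\sum_{j>i}\frac{p_j^2\ell_j^2}{q_j}\le\sum_j\frac{p_j^2\ell_j^2}{z_jq_j}=\sum_jp_j\ell_j^2\,\frac{\theta_j}{q_j}. \tag{5}$$

Also, $V_i=\theta_i\ell_i+(1-\theta_i)V_{i+1}$ implies

$$\theta_iz_{i+1}(V_{i+1}-\ell_i)^2=p_i\ell_i^2+z_{i+1}V_{i+1}^2-z_iV_i^2 .$$

Summed over $i<n$, the right side equals $\sum_{i\le n}p_i\ell_i^2-V_0^2$. Since $V_{i+1}^2\le2(V_{i+1}-\ell_i)^2+2\ell_i^2$ and $\theta_iz_{i+1}\le p_i$, it follows that

$$\sum_{i<n}\theta_iz_{i+1}V_{i+1}^2\le4\sum_ip_i\ell_i^2. \tag{6}$$

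Substituting (4), (5) and (6) into the expectation of (3) proves the lemma. □

The expected final score of a node is at most $\eta$ times its total loss. Summing Lemma 3 over the trials and applying Lemma 2, we obtain for every pruning

$$\Lambda:=\mathbb E\sum_t\sum_{i\in I}p_i\ell_i\;\le\;L_{\mathcal P}+\frac{K(\mathcal P)}\eta+\eta\,\mathbb E\sum_t\sum_{i\in I}p_i\ell_i^2\left(17+5\,\frac{\theta_i+\varphi_i}{q_i}\right). \tag{7}$$

## 4. Choosing the nodes to consult

Two inequalities control the last term of (7), however long the path may be. For $0<\zeta\le1$,

$$\sum_{i:\,z_i\ge\zeta}\theta_i\le1+\ln\frac1\zeta,\qquad\qquad\sum_{i:\,z_i\le\zeta}\theta_i\sqrt{z_i}\le2\sqrt\zeta. \tag{8}$$

The first follows by applying $z_i\le\exp(-\sum_{j<i}\theta_j)$ at the last index in the sum. The second follows from $\theta_i\sqrt{z_i}\le2(\sqrt{z_i}-\sqrt{z_{i+1}})$, where $z_{n+1}=0$.

We begin with a bound of the form (1). Given $\epsilon\in(0,1]$, let $\gamma=\epsilon/6$ and

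$$I=\{i:z_i\ge\gamma\text{ and }\theta_i\ge\varphi_i\}.$$

Each of the two conditions excludes $p$-mass at most $\gamma$. The learner follows a node drawn from $\tilde p$, the distribution $p$ conditioned on $I$. Thus $\mathbb EL_A\le\Lambda/(1-2\gamma)$.

Take $M=Q$, $q=\tilde p$ and $\eta=\gamma^2/13$, and let the first draw be the node that is followed. For $i\in I$ we have $q_i\ge\gamma\theta_i\ge\eta\theta_i$. The parenthesis in (7) is at most $17+10/\gamma\le13/\gamma$, so the last term of (7) is at most $\gamma\Lambda$. Therefore

$$\mathbb EL_A\le\frac{L_{\mathcal P}+K(\mathcal P)/\eta}{1-3\gamma}\le(1+\epsilon)\left(L_{\mathcal P}+\frac{K(\mathcal P)}{\eta}\right). \tag{9}$$

When $Q\ge2$ we can use a larger $\eta$. Draw the followed node separately from $\tilde p$, take $M=Q-1$, and let $q_i$ be proportional to $\theta_i$ on $I$. With $Z=1+\ln(1/\gamma)$, inequality (8) gives $q_i\ge\theta_i/Z$. The parenthesis in (7) is then at most $27Z$, so (9) holds with $\eta=\gamma/(27Z)$. This proves our first main result.

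**THEOREM 1** *For every template tree, every $Q\ge1$ and every $\epsilon\in(0,1]$, there is an algorithm consulting at most $Q$ nodes per trial such that, for every sequence and every pruning $\mathcal P$,*

$$\mathbb EL_A\le(1+\epsilon)L_{\mathcal P}+O\!\left(\frac{|\mathcal P|}{\epsilon^2}\left(1+\frac1Q\ln\frac{d(\mathcal P)+2}\epsilon\right)\right).$$

*If $Q\ge2$, the factor $\epsilon^{-2}$ can be replaced by $\epsilon^{-1}\ln(2/\epsilon)$.*

We turn to regret. Let $\gamma=1$, $0<\eta\le1/9$ and $I=\{i:z_i\ge\eta\}$. Less than $\eta$ of the mass of $p$ lies outside $I$. Move this mass to the last index of $I$, call the resulting distribution $\tilde p$, and follow a node drawn from $\tilde p$. Then $\mathbb EL_A\le\Lambda+\eta T$.

If $Q=1$, take $M=1$ and $q=\tilde p$, and follow the single draw. We have $q_i\ge p_i\ge\eta\theta_i$ on $I$, and (8) gives

$$\sum_{i\in I}p_i\,\frac{\theta_i+\varphi_i}{q_i}\le2+\ln\frac1\eta .$$

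If $Q\ge2$, draw the followed node separately, take $M=Q-1$, and let

$$q_i\propto(\theta_i+\varphi_i)\sqrt{z_i}\qquad(i\in I). \tag{10}$$

By (8), the normalizing sum is at most 3. Hence $q_i\ge\theta_i\sqrt\eta/3\ge\eta\theta_i$, and

$$\sum_{i\in I}p_i\,\frac{\theta_i+\varphi_i}{q_i}\le3\sum_i\theta_i\sqrt{z_i}\le6 .$$

Inserting these estimates into (7) gives the following.

**THEOREM 2** *For every template tree, every $Q\ge1$ and every $\eta\in(0,1/9]$, there is an algorithm consulting at most $Q$ nodes per trial such that, for every sequence of $T$ trials and every pruning $\mathcal P$,*

$$\mathbb EL_A-L_{\mathcal P}\le\begin{cases}O\!\left(\dfrac{|\mathcal P|}\eta\left(1+\dfrac{\ln(d(\mathcal P)+2)}Q\right)+\eta T\right)&\text{if }Q\ge2,\\[3ex] O\!\left(\dfrac{|\mathcal P|\ln(d(\mathcal P)+2)}\eta+\eta T\ln\dfrac1\eta\right)&\text{if }Q=1.\end{cases}$$

*In particular, given $T$, $k\ge1$ and $D\ge2$, one can achieve regret $O(\sqrt{kT(1+(\ln D)/Q)})$ for $Q\ge2$, and $O(\sqrt{kT\ln D\,\ln(2+T/k)})$ for $Q=1$, against all prunings of size at most $k$ and depth at most $D$.*

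For the last statement, take $\eta^2=k(1+(\ln D)/Q)/T$ and $\eta^2=k\ln D/(T\ln(2+T/k))$, respectively. If the resulting $\eta$ exceeds $1/9$, the trivial bound $T$ suffices.

Apart from making the $Q$ draws, each of these algorithms performs a constant number of arithmetic operations and elementary function evaluations per node of the path.

## 5. Lower bounds

Let $\mathcal T_D$ be the complete binary tree of depth $D$, whose nodes we identify with binary strings.

Hiding one good mini-expert in a segment of $j$ nodes forces the learner to search $j$ places. It also adds about $j$ to the size of the pruning, so nothing is gained. Our adversary instead reuses its segments. Once short segments have been searched, it joins them into a longer one and may hide a good mini-expert there, while new short segments are being searched further down. The learner must search at every scale, but the pruning pays for each node only once.

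The construction has integer parameters $B\ge2$, $H\ge1$, $\tau\ge1$ and $\kappa\ge0$, and real parameters $\pi,\Delta\in(0,1/2]$. At any time some nodes are *active*. On each trial the outcome is a fair bit. Each active node independently *copies* the outcome with probability $2\Delta$. Every node that does not copy predicts an independent fair bit.

> **PLAY$(h,w)$:**
>
> If $h=0$, run $\tau$ trials on the instance $w00\cdots0$ and return $w0$. Otherwise:
>
> 1. Let $w_1=\mathrm{PLAY}(h-1,w)$. The *window* of this call consists of the $B^{h-1}$ nodes on the path from $w$ to $w_1$, excluding $w$.
> 2. With probability $\pi$, activate a uniformly random node of the window.
> 3. For $j=2,\dots,B$, let $w_j=\mathrm{PLAY}(h-1,w_{j-1})$.
> 4. If no node was activated in step 2, return $w_B$. Otherwise deactivate that node, and return $w_B$ with the first symbol after the prefix $w$ flipped.
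>
> *Figure 2.* The adversary.

By induction, all instances generated by $\mathrm{PLAY}(h,w)$ pass through $w$, and the call returns a descendant of $w$ at distance $B^h$.

The full sequence runs $\mathrm{PLAY}(H,w)$ for each of the $2^\kappa$ nodes $w$ of depth $\kappa$. It fits in $\mathcal T_D$ if $\kappa+B^H\le D$. With $m=2^\kappa B^H$, it has $T_0=m\tau$ trials. It does not depend on the learner's actions.

**LEMMA 4** *There is a pruning $\mathcal P$, determined by the choices made in step 2, such that $|\mathcal P|\le5m$ always and*

$$\mathbb EL_{\mathcal P}\le\frac{T_0}2-\Delta\left(1-\frac1B\right)\bigl(1-(1-\pi)^H\bigr)T_0 .$$

**Proof:** We define the nodes *kept* by a call. A call with $h=0$ keeps nothing. A call that activates a node keeps only that node. Any other call keeps all the nodes kept by its $B$ subcalls.

We claim that the kept nodes and the returned node are pairwise incomparable proper descendants of $w$. We also claim that the paths to them contain at most $\frac32B^h$ nodes below $w$ in total.

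Both claims are clear for $h=0$. If the call activates a node, then that node and the returned node lie under different children of $w$, and the two paths have total length at most $B^{h-1}+B^h$.

Otherwise, apply induction to the subcalls. The nodes kept by the $j$th subcall are incomparable with $w_j$, whereas all nodes kept or returned by later subcalls descend from $w_j$. This gives incomparability. The paths contain at most $B\cdot\frac32B^{h-1}$ nodes. The claims follow.

Let $\mathcal P$ be the smallest pruning that contains the nodes kept by the $2^\kappa$ outermost calls. These nodes are leaves of $\mathcal P$. The pruning has at most $2^{\kappa+1}-1+\frac32m\le\frac52m-1$ internal nodes, and so at most $5m$ nodes.

Each trial lies within $H$ calls with $h\ge1$. The expected fraction of trials that lie within some activating call is therefore $1-(1-\pi)^H$. Consider an activating call that is contained in no other activating call. Its node is a leaf of $\mathcal P$, and it is active and on the instance for a fraction $1-1/B$ of the call's trials. On those trials $\mathcal P$ has expected loss $1/2-\Delta$. On all other trials its expected loss is at most $1/2$. □

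**LEMMA 5** *Every learner that consults at most $Q$ nodes per trial has $\mathbb EL_A\ge T_0/2-\Delta J$, where $J$ is its expected number of consultations of active nodes. Moreover:*

1. *$J\le2\pi B\tau QT_0$;*
2. *if $B=2$ and $\Delta\le1/4$, then $J\le2\pi T_0\bigl(Q+\Delta\sqrt{\tau HQ}\bigr)$.*

**Proof:** We may assume that no node is consulted twice in one trial. Fix a trial, and fix all the randomness except its outcome. Unless the learner consults a node that copies, it makes the same prediction for both outcomes and has average loss $1/2$. Each consultation of an active node finds a copy with probability $2\Delta$. This gives the first assertion.

A *slot* $\sigma$ is a call with $h\ge1$, identified by its place in the recursion, together with a position in its window. Let $N_\sigma$ be the number of times the node in that position is consulted during step 3 of the call. Calls that are executing step 3 at the same time have disjoint windows, so

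$$\sum_\sigma N_\sigma\le QT_0. \tag{11}$$

Let $\mathbb P_\sigma$ be the law conditioned on the activation of this slot, and let $\mathbb P_0$ be the law conditioned on its call activating nothing. Writing $h$ for the level of the call, we have

$$J=\sum_\sigma\frac\pi{B^{h-1}}\,\mathbb E_\sigma N_\sigma,\qquad N_\sigma\le(B-1)B^{h-1}\tau,\qquad\mathbb E_0N_\sigma\le2\,\mathbb EN_\sigma . \tag{12}$$

Fix the learner's random bits and the step-2 choices of all other calls. Until the end of step 3, the two laws produce the same instances. They differ only in the predictions of this one node during step 3.

In particular, the event $N_\sigma\ge1$ has the same probability under both laws. Thus

$$\mathbb E_\sigma N_\sigma\le B^h\tau\,\mathbb P_0(N_\sigma\ge1)\le2B^h\tau\,\mathbb EN_\sigma .$$

Together with (11) and (12), this proves part 1.

For part 2, consider the record of outcomes and consulted predictions up to the end of step 3, with each outcome listed at the start of its trial. At each consultation counted by $N_\sigma$, the prediction agrees with the outcome with probability $1/2$ under $\mathbb P_0$ and $1/2+\Delta$ under $\mathbb P_\sigma$. By the chain rule, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_\sigma$ on these records is at most

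$$-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0N_\sigma\le8\Delta^2\,\mathbb EN_\sigma .$$

Pinsker's inequality and (12) now give

$$\mathbb E_\sigma N_\sigma\le2\,\mathbb EN_\sigma+2^{h-1}\tau\cdot2\Delta\sqrt{\mathbb EN_\sigma}.$$

There are $mH/2$ slots. By (11), (12) and the Cauchy–Schwarz inequality,

$$J\le2\pi QT_0+2\pi\tau\Delta\sqrt{mHQT_0},$$

which is part 2 because $T_0=m\tau$. □

Suppose that a learner satisfies $\mathbb EL_A\le aL_{\mathcal P}+b|\mathcal P|$ for all sequences and all prunings of $\mathcal T_D$, where $a\ge1$. Consider first a single trial with a fair outcome, on which the root predicts 0 and its children predict 1. Some pruning of size at most 3 has no loss, so $b\ge1/6$.

Now set

$$B=\lceil8a\rceil,\qquad H=\lfloor\log_BD\rfloor,\qquad\tau=\left\lfloor\frac H{4B^2Q}\right\rfloor .$$

If $\tau=0$, then $(\ln D)/Q=O_a(1)$, and the bound $b\ge1/6$ is all we need. Otherwise run the adversary with $\kappa=0$, $\pi=B/H$ and $\Delta=1/2$.

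Since $(1-\pi)^H\le e^{-B}\le1/B$, Lemma 4 gives $\mathbb EL_{\mathcal P}\le T_0/B\le T_0/(8a)$. Part 1 of Lemma 5 gives $J\le T_0/2$, and hence $\mathbb EL_A\ge T_0/4$. Therefore $T_0/4\le T_0/8+5bm$, that is, $b\ge\tau/40$. Combined with Theorem 1, this settles the cost of a guarantee of the form (1).

**THEOREM 3** *Let $a\ge1$, $D\ge2$ and $Q\ge1$. If a learner consults at most $Q$ nodes per trial and satisfies $\mathbb EL_A\le aL_{\mathcal P}+b|\mathcal P|$ for all sequences and all prunings of $\mathcal T_D$, then*

$$b=\Omega_a\!\left(1+\frac{\ln D}Q\right).$$

*For every $a>1$, this order is attained.*

For regret, assume $4\le D\le k\le2^{D/2}$. We first recall why the regret is $\Omega(\min\{T,\sqrt{kT}\})$ even with full information. Choose a level of the tree with more than $k/8$ and at most $k/4$ nodes. Let these nodes predict 0 and all other nodes predict 1. Spread the trials evenly over this level, with fair outcomes.

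Every learner then has expected loss $T/2$. A pruning of size at most $k$ can choose the better prediction separately at each node of the level. At a node with $j$ trials this gains $\Omega(\sqrt j)$ in expectation, which gives the bound.

Let $H=\lfloor\log_2(D/5)\rfloor$. If $H<32Q$ or $T<k$, the bound just obtained already has the order stated in Theorem 4 below.

Otherwise take $B=2$ and choose $\kappa\ge0$ so that $k/10<m\le k/5$. This is possible because $2^H\le k/5$. The construction fits in the tree because $\kappa+2^H\le D/2+D/5$. Put

$$\tau=\lfloor T/m\rfloor,\qquad\pi=\frac1{2H},\qquad\Delta=\min\left\{\frac14,\;\frac1{32}\sqrt{\frac H{Q\tau}}\right\}.$$

Then $T_0\ge T/2$. Complete the sequence with $T-T_0$ trials on which no node is active. These contribute equally to the expected losses of the learner and of the pruning in Lemma 4.

Since $\frac12(1-e^{-1/2})\ge\frac3{16}$, Lemma 4 gives $\mathbb EL_{\mathcal P}\le T/2-\frac3{16}\Delta T_0$. Part 2 of Lemma 5 gives $J\le T_0/16$. The expected regret is therefore at least

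$$\frac{\Delta T_0}8=\Omega\!\left(\min\left\{T,\sqrt{kTH/Q}\right\}\right),$$

and some fixed sequence attains this expectation. Together with Theorem 2, we have the following.

**THEOREM 4** *Let $4\le D\le k\le2^{D/2}$, $T\ge1$ and $Q\ge1$. Every learner that consults at most $Q$ nodes per trial has, on some sequence of $T$ trials, regret*

$$\Omega\!\left(\min\left\{T,\;\sqrt{kT\left(1+\frac{\ln D}Q\right)}\right\}\right)$$

*against the prunings of $\mathcal T_D$ of size at most $k$. For $Q\ge2$, this is the minimax regret up to an absolute constant.*

## 6. Further applications and extensions

The algorithm of Theorem 2 with $Q=1$ never looks below the node it follows. It walks down the path and stops at $u_i$ with probability $\theta_i$, or with certainty if $z_{i+1}<\eta$. It then updates only the nodes it has visited.

This gives an application to optimal stopping. If the nodes are the histories of a process with finitely many possible observations at each step, then a pruning is a bounded stopping rule. Theorem 2 bounds the regret against every such rule, even though the learner sees only the history up to its own stopping time and the loss incurred there.

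The second consultation is needed only occasionally. Fix $\rho\in(0,1/2]$ and take $M=1$ in the setting of Theorem 2. With probability $1-\rho$, use the followed node as the draw, and otherwise draw from (10). Let $q$ be the resulting mixture, which still satisfies $q_i\ge\eta\theta_i$. Splitting the sum at $z_i=\rho^2$ and applying (8) gives

$$\sum_{i\in I}p_i\,\frac{\theta_i+\varphi_i}{q_i}\le10+4\ln\frac1\rho .$$

So an average of $1+\rho$ consultations per trial yields regret $O(\sqrt{kT\ln D\,\ln(1/\rho)})$. We do not know whether regret $O(\sqrt{kT\ln D})$ is possible with exactly one consultation on every trial.

Finally, suppose that each node carries $j$ mini-experts, as in Section 5 of [12], and that consultations count individual mini-experts. Replace each node by a chain of $j$ nodes, one per mini-expert. A pruning with $N$ nodes and depth $d$, together with a choice of mini-expert at each leaf, becomes an ordinary pruning of size at most $jN$ and depth less than $j(d+1)$. Theorems 1 and 2 then apply directly.
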